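# Networked Reversal: Preferential Detachment in Trained Graph Neural Network Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Convolutional Networks (GCNs) are known to favor high-degree nodes when they score links inside a social group. We ask whom a *trained* GCN favors across groups. We prove that on stratified networks with well-connected groups, training turns the preference around: every group has another group with which link scores *decrease* in degree. In degree-corrected block models, this reversal sets in at an explicit mixing threshold. For a reversed pair of groups, the GCN attains the lowest AUC that any scoring rule can have, while inside each group it attains the highest. With many groups, a formula in the group sizes determines which pairs are reversed. For nodes of below-average degree, the reversal persists even with unconstrained embeddings. Finally, we show that regularizing for within-group fairness can drive the fairness metric to zero without changing any ranking.

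## 1. Introduction

Subramonian, Sagun, and Sun (2024) showed that GCN link prediction (LP) has a within-group preferential attachment (PA) bias. For two nodes in the same social group, the score is roughly a nonnegative constant times the geometric mean of their degrees. Their analysis holds the weights fixed, and their experiments calibrate the constant by regression. They do not ask what training does to this bias, or whether it has the same direction between groups. Yet cross-group links are the ones that dyadic fairness interventions promote.

Consider a collaboration network with two equally large fields. A third of each field is senior, and seniors collaborate at four times the rate of juniors, both within and across fields. Suppose that fewer than 32% of collaborations cross fields. Our results show that, in the limit of large degrees, a well-trained GCN orders candidate pairs as follows (§6).

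| Pair | Relative link probability | Rank within a field | Rank across fields |
|---|---|---|---|
| senior–senior | 16 | first | **last** |
| senior–junior | 4 | second | second |
| junior–junior | 1 | last | **first** |

Its AUC is 0.74 within a field and 0.26 across fields. We call this effect *preferential detachment*. The GCN can represent the correct order in both columns, but the training objective prefers the wrong one.

We make four contributions:

1. We prove a deterministic inequality by which within-group PA forces cross-group detachment in any nearly optimal model (§4.1).
2. In block models, we find the exact threshold for detachment, determine which pairs of groups it affects, and show that their AUC is the worst possible (§4.2).
3. We solve the corresponding problem for unconstrained embeddings with many groups, where low-degree nodes still receive reversed rankings (§4.3).
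4. We identify the within-group fairness regularizer as a weighted trace penalty, and find the strength at which it erases the model (§5).

## 2. Related Work

**Degree Bias in GNNs.** Our starting point is the within-group theorem of Subramonian, Sagun, and Sun (2024). Subramonian, Kang, and Sun (2024) study degree bias in node classification. The concentration of GCN outputs near degree-weighted block vectors is familiar (Oono and Suzuki, 2020; Keriven et al., 2020), and we claim no novelty for Lemma 4.1, which is of this kind. Aiyappa et al. (2024) show that uniform negative sampling rewards predictors that favor high degrees. We determine when stratification overturns this incentive.

**Limits of Trained Embeddings.** Davison and Austern (2023) reduce embedding training to a convex program over positive semidefinite kernels, a viewpoint that we adopt. Chuang and Chaintreau (2025) characterize its information loss on block models, and they name degree correction and GNNs as future directions. Negative cross-group scores appear in both works. Without degree heterogeneity, however, a block has no internal order to reverse. Davison et al. (2023) allow degree correction for untied embeddings, under a sampling scheme whose limit does not depend on degree. Chung et al. (2024) show that GCNs can fail to estimate link probabilities, and note that this need not imply poor rankings. We prove a maximal ranking failure, on homophilous models whose link probability matrix is itself positive semidefinite.

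**Imbalanced Classes.** Class sizes are known to distort learned geometry in classification (Fang et al., 2021; Thrampoulidis et al., 2022). Theorem 4.3(3) is an LP counterpart, in which group sizes set the direction of degree bias.

**Fair Link Prediction.** Dyadic methods balance intra-group and inter-group predictions (Masrour et al., 2020; Li et al., 2021). Our results concern which inter-group pairs come first.

## 3. Preliminaries

**Model.** Let $A$ be a symmetric nonnegative $n\times n$ adjacency matrix with positive degree matrix $D$. Put $\mathrm{vol}=\sum_{ij}A_{ij}$, $\bar d=\mathrm{vol}/n$, $\chi=\|A\|_{op}/\bar d$, and $P=D^{-1/2}AD^{-1/2}$. The nodes are partitioned into groups $S^{(1)},\dots,S^{(B)}$, with $B\ge2$. The features $X$ are scaled so that $\|X\|_F\le\sqrt n$. An $L$-layer GCN computes

$$H^{(0)}=X,\qquad H^{(l)}=\mathrm{ReLU}(PH^{(l-1)}W_l)\quad(l<L),\qquad H=PH^{(L-1)}W_L .$$

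Its LP scores are $F=HH^\top$. It has *budget* $\rho$ if $\prod_l\|W_l\|_{op}\le\rho$.

Let $\ell(z)=\log(1+e^z)$, and let $\sigma=\ell'$ be the sigmoid. Training minimizes binary cross-entropy, with one uniformly random node pair as a negative for each link:

$$\mathcal L(F)=\frac1{\mathrm{vol}}\sum_{i,j}A_{ij}\,\ell(-F_{ij})+\frac1{n^2}\sum_{i,j}\ell(F_{ij}).\tag{1}$$

**Stratification.** Fix positive numbers $s_i$ with $\frac1n\sum_i s_i^2\le1$, which play the role of square-root degrees. Let $U_{ib}=s_i\mathbf 1\{i\in S^{(b)}\}$. Fix a matrix $\bar P=UMU^\top$, where $M$ is symmetric and invertible and $\|\bar P\|_{op}\le1$. Put $\varepsilon=\|P-\bar P\|_{op}$.

For example, let $s_i^2$ be the within-group degree of $i$ divided by $\bar d$, and let $\bar P$ project onto the columns of $U$. In the notation of Subramonian, Sagun, and Sun, $\varepsilon\le\max_b\lambda^{(b)}+\|\Xi^{(0)}\|_{op}$. So $\varepsilon$ is small in their regime of well-connected groups with few links between them.

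**Block model.** In §4.2 and §4.3 we use a degree-corrected block model (Karrer and Newman, 2011). Group $a$ contains a fraction $\pi_a$ of the nodes. Node $i$ has a weight $\theta_i>0$. In every group, the weights have the same empirical law $\mu$, which is finitely supported, is not a point mass, and has mean 1. Links between $i\in S^{(a)}$ and $j\in S^{(b)}$ appear independently with probability

$$p_{ij}=\frac dn\,\theta_i\theta_jR_{ab},\qquad R_{ab}=q+\frac{1-q}{\pi_a}\mathbf 1\{a=b\},\qquad 0<q<1 .$$

Thus node $i$ has expected degree $d\theta_i$, and $q$ measures mixing. Self-loops of bounded weight may be added. We take $s_i=\sqrt{\theta_i}$ and $\bar P=URU^\top/n$, which is the normalized adjacency matrix of $p$.

**Ranking quality.** Draw a positive pair from $S^{(a)}\times S^{(b)}$ with probability proportional to $p_{ij}$, and a negative pair uniformly from the same set. Let $\mathrm{AUC}_{ab}$ be the probability that the positive pair scores higher, with ties counting one half. Write $Q_e=\theta_i\theta_j$ for $e=(i,j)$. For independent uniform pairs $e,e'$, the positive pair has density $Q_e$, so symmetrizing gives

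$$\mathrm{AUC}_{ab}=\tfrac12+\tfrac14\,\mathbb E\big[(Q_e-Q_{e'})\operatorname{sgn}(F_e-F_{e'})\big].\tag{2}$$

Let $G=\frac12\mathbb E|Q_e-Q_{e'}|>0$ be the Gini coefficient of $Q$. By (2), **every** scoring rule has $\frac{1-G}2\le\mathrm{AUC}_{ab}\le\frac{1+G}2$.

## 4. Theoretical Analysis

We first reduce training to a problem about $B\times B$ matrices. All proofs are in Appendix A. For $K\succeq0$, define the *block scores*

$$F^K_{ij}=K_{ab}\,s_is_j\qquad(i\in S^{(a)},\ j\in S^{(b)}),$$

and write $\mathcal L(K)=\mathcal L(F^K)$.

**Lemma 4.1.**

1. For every GCN with budget $\rho$, there is a $K\succeq0$ such that
$$\frac1{n^2}\sum_{i,j}|F_{ij}-F^K_{ij}|\le2\rho^2\varepsilon,\qquad|\mathcal L(F)-\mathcal L(K)|\le2(1+\chi)\rho^2\varepsilon .$$
2. Suppose that $U^\top X$ has rank $B$, the hidden widths are at least $2B$, and the output width is at least $B$. For every $K\succeq0$, there is a $W$ with $\bar P^LXW=UK^{1/2}$. Some GCN with budget $2^{L-1}\|W\|_{op}$ then satisfies both bounds, with $L\|W\|_{op}^2$ in place of $\rho^2$.

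Part 1 holds for all weights at once, so it covers trained weights. It needs no assumption on ReLU activation patterns. The diagonal of $K$ is nonnegative, which is within-group PA. By part 2, the architecture leaves the sign of $K_{ab}$ free for $a\ne b$, so training decides it. We call the pair $(a,b)$ *reversed* if $K_{ab}<0$.

### 4.1 Attachment Forces Detachment

Define

$$\gamma_{ab}=\sum_{i\in S^{(a)},\,j\in S^{(b)}}\Big(\frac1{n^2}-\frac{A_{ij}}{\mathrm{vol}}\Big)s_is_j,\qquad\Gamma_a=\sum_{b\ne a}\gamma_{ab},\qquad\beta=\sum_{i,j}\Big(\frac1{n^2}+\frac{A_{ij}}{\mathrm{vol}}\Big)s_i^2s_j^2 .$$

The entry $\gamma_{ab}$ compares a block's weighted share of pairs with its weighted share of links, in the manner of modularity. We call the network *homophilous* if $\gamma_{aa}<0<\gamma_{ab}$ for all $a\ne b$.

**Theorem 4.2.** For any graph, let $K\succeq0$ have excess loss $\eta=\mathcal L(K)-\min_{K'\succeq0}\mathcal L(K')$. For every group $a$,

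$$K_{aa}\ge\frac{-2\gamma_{aa}-\sqrt{8\beta\eta}}{\beta},\qquad\qquad\sum_{b\ne a}\gamma_{ab}K_{ab}\le\eta-\frac{2\Gamma_a^2K_{aa}}{8+\beta K_{aa}}.\tag{3}$$

On a homophilous network with small $\eta$, the first inequality gives every group a strictly positive PA coefficient. The second then forces **every group to belong to a reversed pair**. The bound on detachment becomes stronger as the PA coefficient grows. By Lemma 4.1, this applies to any GCN whose loss is at most $\min_K\mathcal L(K)+\eta_0$, with $\eta\le\eta_0+2(1+\chi)\rho^2\varepsilon$.

Reversal also changes who benefits. Split $S^{(a)}$ into two subgroups, on which $s$ has means $\bar s_{a,1}$ and $\bar s_{a,2}$. Let $\bar s_b$ be the mean of $s$ on $S^{(b)}$. The gap between the subgroups' average block scores with $S^{(b)}$ is

$$K_{ab}\,\bar s_b\,(\bar s_{a,1}-\bar s_{a,2}).\tag{4}$$

For $b=a$, its absolute value is the within-group unfairness $\Delta^{(a)}$ of Subramonian, Sagun, and Sun. For a reversed pair, the subgroup favored in its own group is disfavored in the other.

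### 4.2 A Sharp Threshold in Block Models

Let $\mathcal L_\infty$ be the population loss, obtained by putting $A=p$ in (1). Let $K^*$ be its unique minimizer over $K\succeq0$. Let $\theta_{\min}$ be the smallest weight, and define

$$q_c=\left(\frac{\mathbb E\,\theta^{1/2}}{\mathbb E\,\theta^{3/2}}\right)^2\in(0,1).$$

**Theorem 4.3.** Every diagonal entry of $K^*$ is positive. Moreover:

1. If $q>q_c$, then $K^*_{ab}>0$ for all $a,b$.
2. If $q<q_c$, then every group belongs to a reversed pair. If $B=2$ or the groups have equal sizes, all pairs of distinct groups are reversed.
3. Fix $q<q_c$. Suppose that $B$ is sufficiently large and $\pi_{\max}\le B^{-2/3}$. Put $h=\pi_{\max}\log(1/\pi_{\max})$. Then, for all $a\ne b$,
$$K^*_{aa}=\frac{\log(1/\pi_a)}{\theta_{\min}}+O(1),\qquad K^*_{ab}=\sum_c\pi_c^2K^*_{cc}-\pi_aK^*_{aa}-\pi_bK^*_{bb}+O(h^2).$$
The constants, and the required size of $B$, depend only on $q$ and $\mu$.

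When all group sizes are within a constant factor of each other, part 3 becomes

$$K^*_{ab}=\frac{\log B}{\theta_{\min}}\Big(\sum_c\pi_c^2-\pi_a-\pi_b\Big)+O(1/B).\tag{5}$$

Here $\sum_c\pi_c^2$ is the expected share of a random node's group. So, to leading order, **two groups are reversed exactly when their combined size exceeds the expected size of a random node's group**. The leading term does not depend on $q$.

The next theorem carries these signs over to ReLU GCNs trained on a sampled graph.

**Theorem 4.4.** Fix $\pi,\mu,q,L$, and let $n\to\infty$ with $d/\log n\to\infty$. Assume the widths of Lemma 4.1(2), and that the $B$-th singular value of $U^\top X/n$ is bounded away from zero. There are constants $\rho_0,\eta_0>0$ with the following property. Let $\rho\ge\rho_0$ satisfy $r_n:=\rho^2\sqrt{\log n/d}\to0$.

With probability tending to 1, every GCN with budget $\rho$ whose training loss is within $\eta_0$ of the best for that budget satisfies

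$$\mathrm{AUC}_{ab}=\begin{cases}\frac{1+G}2-O(r_n)&\text{if }K^*_{ab}>0,\\[2pt]\frac{1-G}2+O(r_n)&\text{if }K^*_{ab}<0.\end{cases}$$

The feature condition holds, for example, for rescaled group indicators with independent noise. The tolerance $\eta_0$ does not shrink with $n$, and the choice of optimizer is irrelevant.

With two groups or equal groups, the limiting cross-group AUC therefore jumps from the best possible value to the worst as $q$ falls through $q_c$. Below the threshold, a quota that promotes the top-scoring cross-group pairs promotes those least likely to link.

### 4.3 Unconstrained Encoders

One might blame the symmetric filter or the norm budget. We therefore give every node a free embedding of unlimited dimension, and minimize $\mathcal L_\infty(F)$ over all $n\times n$ matrices $F\succeq0$. This is the population target of an arbitrarily expressive encoder with inner-product scores.

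**Theorem 4.5.** Fix $\mu$, and let the groups have equal sizes. Let $B\to\infty$ and $q\to0$ at any relative rate. The unique minimizer satisfies

$$F_{ij}=\log(2B\theta_i\theta_j)+o(1)\qquad\text{within groups},$$

$$(B-1)F_{ij}=-\log(2B\theta_i\theta_j)+2qB(\theta_i-1)(\theta_j-1)+o(1+qB)\qquad\text{across groups}.$$

If $\theta_i<1$, both cross-group terms decrease in $\theta_j$. Hence, for all large $B$ and small $q$, **every node of below-average expected degree ranks outsiders in exactly the reverse of the true order**.

If $qB\to0$, all nodes do so, and the cross-group AUC is eventually exactly $(1-G)/2$. If $qB\to\infty$, nodes of above-average degree recover the correct order. In that regime, extra capacity repairs the rankings of well-connected nodes and leaves those of poorly connected nodes reversed.

## 5. Fairness Regularizer

Subramonian, Sagun, and Sun add $\frac\lambda B\sum_b\Delta^{(b)}$ to the loss, with $\Delta^{(b)}$ computed before or after the sigmoid. By Lemma 4.1, replacing a GCN by its block scores changes this penalty by at most $2\lambda\rho^2\varepsilon/\pi_0^2$, where $\pi_0$ is the smallest subgroup's share of the nodes. We therefore study the regularized loss over $K\succeq0$.

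On block scores, either version of $\Delta^{(b)}$ is a Lipschitz function of $K_{bb}$ alone. By (4), the pre-sigmoid version equals $\delta_bK_{bb}$, where $\delta_b=\bar s_b|\bar s_{b,1}-\bar s_{b,2}|$. The penalty is then a weighted trace. Let $\delta=\operatorname{diag}(\delta_b)$.

**Theorem 5.1.** Suppose that the network is homophilous.

1. For either version, any $\lambda\ge0$, and any minimizer $K$, every group with $K_{aa}>0$ belongs to a reversed pair. If $B=2$, then either $K=0$ or $K_{11},K_{22}>0>K_{12}$.
2. For the pre-sigmoid version with all $\delta_b>0$, the minimizer $K^\lambda$ is unique. It is nonzero exactly when
$$\lambda<\lambda^*:=\tfrac B2\,\lambda_{\max}\big(-\delta^{-1/2}\gamma\,\delta^{-1/2}\big).$$
As $\lambda\uparrow\lambda^*$, every $\Delta^{(b)}$ tends to 0.

With two groups, each node thus has the same ranked list for every $\lambda<\lambda^*$. It lists its own group in decreasing order of $s_j$, and then the other group in increasing order. The metric tends to zero while no recommendation moves. Their proposed post-processing, which rescales scores by $(s_is_j)^{-\alpha}$ with $0<\alpha<1$, also preserves the order in every block.

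This is consistent with their NBA results, where unfairness falls from 0.013 to 0.000 and the AUC stays at 0.752–0.753. If the subgroups are themselves stratified, they count as separate groups in our analysis, and the regularizer has more freedom.

An *additive* degree term, as in Hoff (2005), does remove the reversal at the population level. In the block model, use the scores $F^K_{ij}/(s_is_j)+\log(\theta_i\theta_j)+t$, with a learned intercept $t$. Taking $K=\operatorname{diag}(\log(R_{aa}/q))$ and $t=\log q$ gives $\log(\theta_i\theta_jR_{ab})$. This minimizes $\mathcal L_\infty$ entry by entry, and it orders all pairs correctly.

## 6. Worked Examples

We report exact calculations and have not run experiments.

In the example of §1, $\theta$ equals $1/2$ with probability $2/3$ and $2$ with probability $1/3$. Then $\mathbb E\theta^{1/2}=2\sqrt2/3$ and $\mathbb E\theta^{3/2}=5\sqrt2/6$, so $q_c=16/25$. With two equal groups, a fraction $q/2$ of links cross, which gives the 32% threshold. The product $Q$ takes the values $\frac14,1,4$ with probabilities $\frac49,\frac49,\frac19$, so $G=13/27$. The two limiting AUCs are $20/27$ and $7/27$.

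To see the effect of size, take many groups and $q<q_c$. Put half the nodes in small groups of share $u$, and half in large groups of share $5u$. Then $\sum_c\pi_c^2=3u$. By (5), every pair involving a large group is reversed, while no pair of small groups is. All of these pairs mix at the same rate $q$.

## 7. Conclusion

Training gives GCN degree bias opposite directions within and across groups, and the cross-group ranking can be as poor as any ranking can be. A fairness audit should therefore examine the order of scores inside each pair of groups, as well as their averages.

Our GCN results concern nearly optimal, bias-free networks with small $\rho^2\varepsilon$, a condition that very sparse real networks may violate. Theorem 4.5 drops the architectural restrictions but concerns the population loss. Measuring detachment on real networks and analyzing learned score functions remain open.

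## Impact Statement

Reversal gives low-degree nodes more cross-group exposure, which may look equitable. In our model, however, it does so by recommending the links least likely to form. It should not be mistaken for a successful fairness intervention.

# Supplementary Text

## A. Proofs

The function $\mathcal L(K)$ is strictly convex. Since $\ell(z)\ge\max(z,0)$,

$$\mathcal L(K)\ge\Big(\frac1n\sum_{i\in S^{(a)}}s_i\Big)^2K_{aa}\qquad\text{for every }a.\tag{6}$$

Its sublevel sets in the positive semidefinite cone are therefore compact, and it has a unique minimizer there.

### A.1 Proof of Lemma 4.1

For matrices $H,\bar H$ with rows $h_i,\bar h_i$, we have

$$|h_i^\top h_j-\bar h_i^\top\bar h_j|\le\|h_i-\bar h_i\|\|h_j\|+\|\bar h_i\|\|h_j-\bar h_j\|.$$

So for any entrywise nonnegative matrix $C$,

$$\sum_{i,j}C_{ij}|h_i^\top h_j-\bar h_i^\top\bar h_j|\le\|C\|_{op}\|H-\bar H\|_F\big(\|H\|_F+\|\bar H\|_F\big).\tag{7}$$

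*Part 1.* Since $\|P\|_{op}\le1$ and ReLU does not increase norms, $H=PZ$ with $\|Z\|_F\le\rho\sqrt n$. Put $\bar H=\bar PZ$ and $K=(MU^\top Z)(MU^\top Z)^\top$, so that $\bar H\bar H^\top=F^K$. Both $H$ and $\bar H$ have Frobenius norm at most $\rho\sqrt n$, and $\|H-\bar H\|_F\le\varepsilon\rho\sqrt n$. Apply (7) with $C=\mathbf 1\mathbf 1^\top/n^2$ and with $C=A/\mathrm{vol}$, and use that $\ell$ is 1-Lipschitz.

*Part 2.* We have $\bar P^LX=U(MU^\top U)^{L-1}M\,U^\top X$. The middle factor is invertible and $U^\top X$ has rank $B$, so $W$ exists. If $L=1$, take $W_1=W$. Otherwise take

$$W_1=\begin{pmatrix}W&-W\end{pmatrix},\qquad W_l=\begin{pmatrix}I&-I\\-I&I\end{pmatrix}\ \ (1<l<L),\qquad W_L=\begin{pmatrix}I\\-I\end{pmatrix},$$

padded with zeros. These weights have the stated budget. As $\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)=z$, the output is $P^LXW$. Apply (7) with $\bar H=\bar P^LXW$, using $\|P^L-\bar P^L\|_{op}\le L\varepsilon$. ∎

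### A.2 Proof of Theorem 4.2

Let $\psi(z)=\log\cosh(z/2)$. Then $\ell(\pm z)=\log2\pm z/2+\psi(z)$ and $0\le\psi''\le\frac14$. Hence

$$\mathcal L(K)=2\log2+\sum_{a,b}\Big(\tfrac12\gamma_{ab}K_{ab}+\psi_{ab}(K_{ab})\Big).\tag{8}$$

Here $\psi_{ab}(0)=\psi_{ab}'(0)=0$ and $0\le\psi_{ab}''\le\beta_{ab}/4$, where $\beta_{ab}$ is the contribution of block $(a,b)$ to $\beta$.

*First inequality.* Increasing $K_{aa}$ by $y\ge0$ preserves positive semidefiniteness. So

$$-\eta\le-uy+\beta y^2/8,\qquad\text{where }u=-\gamma_{aa}/2-\beta K_{aa}/4 .$$

If $u>0$, taking $y=4u/\beta$ gives $u\le\sqrt{\beta\eta/2}$. This bound is trivial if $u\le0$. Rearranging gives the claim.

*Second inequality.* If $K_{aa}=0$, then row $a$ vanishes and there is nothing to prove. Otherwise, let $K^{-a}\succeq0$ be $K$ with row and column $a$ set to zero. For $y\in\mathbb R$, put

$$v=e_a-\frac y{K_{aa}}\sum_{b\ne a}e_b,\qquad K'=K^{-a}+K_{aa}vv^\top\succeq0 .$$

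For $b,c\ne a$, this gives $K'_{aa}=K_{aa}$, $K'_{ab}=-y$, and $K'_{bc}=K_{bc}+y^2/K_{aa}$.

By (8) and $\psi_{ab}\ge0$, row and column $a$ change the loss by at most

$$-\sum_{b\ne a}\gamma_{ab}K_{ab}-\Gamma_ay+\beta y^2/8 .$$

The entries with $b,c\ne a$ all increase. This cannot raise the first sum in (1), and it raises the second by at most $(y^2/K_{aa})(\frac1n\sum_is_i)^2\le y^2/K_{aa}$. Since $\mathcal L(K')-\mathcal L(K)\ge-\eta$,

$$\sum_{b\ne a}\gamma_{ab}K_{ab}\le\eta-\Gamma_ay+\Big(\frac\beta8+\frac1{K_{aa}}\Big)y^2.\tag{9}$$

Minimizing over $y$ proves (3). ∎

### A.3 Proof of Theorem 4.3

Let $Q=\theta\theta'$ for independent $\theta,\theta'\sim\mu$, and define

$$g(R,k)=\mathbb E\big[Q^{1/2}\sigma(kQ^{1/2})-RQ^{3/2}\sigma(-kQ^{1/2})\big].$$

Then $\nabla\mathcal L_\infty(K)_{ab}=\pi_a\pi_b\,g(R_{ab},K_{ab})$. The function $g$ is smooth and strictly decreasing in $R$. It has positive derivative in $k$, with range $(-R\,\mathbb EQ^{3/2},\ \mathbb EQ^{1/2})$.

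For the weighted graph $A=p$,

$$\gamma_{ab}=\pi_a\pi_b\,(q_c-R_{ab})\,\mathbb EQ^{3/2}.$$

Jensen's inequality gives $q_c<1\le R_{aa}$, so $\gamma_{aa}<0$. Theorem 4.2 with $\eta=0$ then gives $K^*_{aa}>0$.

**Part 1.** The root $t(R)$ of $g(R,\cdot)$ is strictly increasing in $R$, and $t(q_c)=0$. The entrywise minimizer $(t(R_{ab}))_{ab}$ is therefore $t(q)\mathbf 1\mathbf 1^\top$ plus a positive diagonal matrix, with $t(q)>0$. It is positive semidefinite, so it equals $K^*$.

**Part 2.** Now $\gamma_{ab}>0$ for $a\ne b$, and (3) gives $\sum_{b\ne a}\gamma_{ab}K^*_{ab}<0$. For equal sizes, uniqueness and symmetry make all off-diagonal entries equal.

**Part 3.** We construct $K\succeq0$ and a vector $v$ such that $Kv=0$ and $\nabla\mathcal L_\infty(K)$ is a positive multiple of $vv^\top$. For every $K'\succeq0$, we then have $\langle\nabla\mathcal L_\infty(K),K'-K\rangle\ge0$. Convexity gives $K=K^*$.

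*Step 1: a family with rank-one gradient.* Put $g_0=g(q,0)>0$ and $\kappa=g_0/\partial_kg(q,0)$. Consider $x\in\mathbb R^B$ in the box $\|x\|_\infty\le2h/(\kappa\theta_{\min})$. Note that $h\to0$ as $B\to\infty$. Define $K(x)$ by

$$g(R_{ab},K_{ab}(x))=g_0e^{x_a+x_b}.$$

Since $g_0\le\frac12\mathbb EQ^{1/2}$, the right side lies in $(0,\frac23\mathbb EQ^{1/2}]$ for large $B$. So $K(x)$ is well defined, symmetric, and continuous in $x$. Its gradient is $g_0vv^\top$, where $v_a=\pi_ae^{x_a}$. For $a\ne b$, Taylor expansion gives

$$K_{ab}(x)=\kappa(x_a+x_b)+O(h^2).\tag{10}$$

On the diagonal, $k=K_{aa}(x)$ solves

$$\mathbb E\big[(Q^{1/2}+R_{aa}Q^{3/2})\,\sigma(-kQ^{1/2})\big]=\mathbb EQ^{1/2}-g_0e^{2x_a}.$$

The right side lies between two positive constants. Since $R_{aa}\asymp1/\pi_a$ is large, $k$ must be positive. For $k>0$, the left side is of order $e^{-k\theta_{\min}}/\pi_a$, because $Q^{1/2}$ has an atom at its minimum $\theta_{\min}$. Thus

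$$K_{aa}(x)=\log(1/\pi_a)/\theta_{\min}+O(1).\tag{11}$$

*Step 2: solving $Kv=0$.* Write $\bar x=\sum_b\pi_bx_b$, and likewise for other vectors. Define $y=y(x)$ by

$$(K(x)v)_a=\kappa(x_a+\bar x)+y_a .$$

By (10), (11), and $\pi_a\le h$, we have $y_a=\pi_aK_{aa}(x)+O(h^2)$. The function $t\log(1/t)$ increases near 0, and $\pi_{\max}=o(h)$. So $\|y\|_\infty\le\frac43h/\theta_{\min}$ for large $B$.

The continuous map $x\mapsto-(y-\frac12\bar y\mathbf 1)/\kappa$ therefore sends the box into itself. By Brouwer's theorem, it has a fixed point. At that point $\kappa\bar x=-\bar y/2$, so $\kappa(x_a+\bar x)=-y_a$ and $Kv=0$. Also $\kappa(x_a+x_b)=\bar y-y_a-y_b$. Together with (10) and (11), this gives the stated formulas.

*Step 3: positivity.* By (10) and (11), for large $B$,

$$K=\kappa(x\mathbf 1^\top+\mathbf 1x^\top)+D_0+E,$$

where $D_0\succeq I$ is diagonal and $E$ has entries $O(h^2)$. Hence $\|E\|_{op}=O(Bh^2)=O(B^{-1/3}\log^2B)<1$, and the quadratic form of $K$ is positive on $\mathbf 1^\perp$. Since $\mathbf 1^\top v>0$, every vector has the form $w+tv$ with $w\perp\mathbf 1$. As $Kv=0$, its quadratic form equals $w^\top Kw\ge0$. ∎

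### A.4 Proof of Theorem 4.4

We use the following bound of Oliveira (2009). If a graph has independent edges and maximum expected degree $\Theta(d)$, with $d/\log n\to\infty$, then $\|A-\mathbb EA\|_{op}=O(\sqrt{d\log n})$ with probability $1-o(1)$.

Chernoff bounds also give $\max_i|D_{ii}-d\theta_i|=O(\sqrt{d\log n})$ with probability $1-o(1)$. Added self-loops change both quantities by $O(1)$. It follows that $\chi=O(1)$ and $\varepsilon=O(\sqrt{\log n/d})$.

There are finitely many (group, weight) types. With probability $1-o(1)$, the number of links between any two types is $1+o(1)$ times its mean. On these events, $\mathcal L(K)\to\mathcal L_\infty(K)$ uniformly on compact sets.

Apply Lemma 4.1(2) to $K^*$. The equation for $W$ is

$$(R\operatorname{diag}\pi)^{L-1}R\,(U^\top X/n)\,W=(K^*)^{1/2},$$

which has a solution of bounded norm. This determines $\rho_0$, and shows that the best training loss is at most $\mathcal L_\infty(K^*)+o(1)$.

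Now take any GCN as in the theorem, with its matrix $K$ from Lemma 4.1(1). Then $\mathcal L(K)\le\mathcal L_\infty(K^*)+\eta_0+o(1)$. By (6), $K$ lies in a fixed compact set. So $\mathcal L_\infty(K)\le\mathcal L_\infty(K^*)+2\eta_0$ for large $n$. By compactness and uniqueness, we can choose $\eta_0$ so that this implies $|K_{ab}-K^*_{ab}|\le|K^*_{ab}|/2$ whenever $K^*_{ab}\ne0$.

Fix such a block, and write $F_e=K_{ab}\sqrt{Q_e}+\zeta_e$. Lemma 4.1 gives $\mathbb E|\zeta_e|\le2\rho^2\varepsilon/(\pi_a\pi_b)=O(r_n)$. Suppose that

$$\operatorname{sgn}(F_e-F_{e'})\ne\operatorname{sgn}(K_{ab})\operatorname{sgn}(Q_e-Q_{e'}).$$

Then $|K_{ab}|\,|\sqrt{Q_e}-\sqrt{Q_{e'}}|\le|\zeta_e|+|\zeta_{e'}|$, and so

$$|Q_e-Q_{e'}|\le2\theta_{\max}\big(|\zeta_e|+|\zeta_{e'}|\big)/|K_{ab}|.$$

Substituting in (2),

$$\Big|\mathrm{AUC}_{ab}-\frac{1+\operatorname{sgn}(K^*_{ab})\,G}2\Big|\le\frac{2\theta_{\max}\,\mathbb E|\zeta_e|}{|K_{ab}|}=O(r_n).\qquad∎$$

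### A.5 Proof of Theorem 4.5

The loss is strictly convex and has compact sublevel sets in the positive semidefinite cone, so the minimizer is unique. Averaging rows and columns over (group, weight) types preserves positive semidefiniteness. By Jensen's inequality, it does not increase the loss. Permuting the groups is also a symmetry. So $F_{ij}$ equals $F_{\rm in}(\theta_i,\theta_j)$ within groups and $F_{\rm out}(\theta_i,\theta_j)$ across groups, for symmetric kernels $F_{\rm in},F_{\rm out}$.

We view kernels as operators on the finite-dimensional space $L^2(\mu)$, with Hilbert–Schmidt norm $\|\cdot\|$. Expectations are over independent $x,y\sim\mu$. Put

$$N=B-1,\qquad R=q+(1-q)B,\qquad Q=xy,\qquad\Lambda=\log(2Bxy),\qquad\Psi=F_{\rm in}+NF_{\rm out}.$$

The constraint $F\succeq0$ is equivalent to the two constraints $F_{\rm in}-F_{\rm out}\succeq0$ and $\Psi\succeq0$. The loss is given by

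$$B\mathcal L_\infty=\mathbb E\big[RQ\,\ell(-F_{\rm in})+\ell(F_{\rm in})\big]+N\,\mathbb E\big[qQ\,\ell(-F_{\rm out})+\ell(F_{\rm out})\big].\tag{12}$$

Let $f(x)=\sqrt{\log2B}+\log x/\sqrt{\log2B}$, so that $f\otimes f=\Lambda+o(1)$.

*Step 1: $F_{\rm out}\to0$ and $\Psi/B\to0$.* The feasible pair $(f\otimes f,0)$ has loss $\log2+o(1)$. For a lower bound, drop the two link terms in (12), and use $\ell(z)=\log2+z/2+\psi(z)$ and $\ell(z)-z/2\ge|z|/2$. This gives

$$B\mathcal L_\infty\ge N\log2+\tfrac12\mathbb E|F_{\rm in}|+\tfrac12\mathbb E\Psi+N\,\mathbb E\psi(F_{\rm out}).$$

Since $\mathbb E\Psi\ge0$, the minimizer has $F_{\rm out}\to0$ and $F_{\rm in}/B\to0$. Hence $\Psi/B\to0$.

*Step 2: $F_{\rm in}=\Lambda+o(1)$.* Hold $\Psi$ at its optimal value, and substitute $F_{\rm out}=(\Psi-F_{\rm in})/N$. The remaining constraint is $F_{\rm in}\succeq\Psi/B$.

Write $F_{\rm in}=\Lambda+u$. Up to a constant, (12) equals $\mathbb E\,J_{xy}(u(x,y))$ for convex functions $J_{xy}$ with $J_{xy}(0)=0$. With $z=(\Psi-\Lambda-u)/N$, which tends to 0 for bounded $u$,

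$$J_{xy}'(u)=\sigma(\Lambda+u)-RQ\,\sigma(-\Lambda-u)-\sigma(z)+qQ\,\sigma(-z)\longrightarrow\tfrac12(1-e^{-u})$$

locally uniformly. So $J_{xy}(u)\to\frac12(e^{-u}+u-1)$, which is positive except at $u=0$. By convexity, $\inf J_{xy}\to0$, and $\inf_{|u|\ge\tau}J_{xy}$ is eventually bounded away from 0 for each $\tau>0$.

The feasible choice $F_{\rm in}=f\otimes f+\Psi/B$ has $u=o(1)$, and hence objective $o(1)$. Therefore the optimal $u$ is also $o(1)$.

*Step 3: identifying $\Psi$.* Now hold $F_{\rm in}-F_{\rm out}$ fixed and vary $\Psi$. The gradient of (12) is $T/B$, where

$$T=\sigma(F_{\rm in})-RQ\,\sigma(-F_{\rm in})+N\sigma(F_{\rm out})-NqQ\,\sigma(-F_{\rm out}).$$

Optimality gives $T\succeq0$ and $\langle T,\Psi\rangle=0$. Hence $\Psi$ is the positive spectral part of $\Psi-4T$.

Put $c=qB=o(B)$. By Step 2, the first two terms of $T$ sum to $\frac12+o(1)$. By Step 1, the last term is $-cQ/2+o(c)$. For the third, the mean value theorem gives

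$$N\sigma(F_{\rm out})=N\sigma(-F_{\rm in}/N)+\big(\tfrac14+o(1)\big)\Psi=\tfrac N2-\tfrac14\Lambda+\tfrac14\Psi+o(1+\|\Psi\|).$$

Therefore

$$\Psi-4T=\Lambda+2cQ-2B+o(1+c+\|\Psi\|).\tag{13}$$

Define $\xi(x)=x-1$ and $v(x)=\log x+2c\,\xi(x)$. Put $m=2B-\log2B-2c\sim2B$ and $w=1-v/m$. Expanding shows that

$$\Lambda+2cQ-2B=-m\,w\otimes w+2c\,\xi\otimes\xi+v\otimes v/m .$$

The last term is $O((1+c)^2/B)=o(1+c)$. Since $w\to1$ and $\mathbb E\xi=0$, the projection $\xi'$ of $\xi$ onto $w^\perp$ satisfies $\xi'=\xi+o(1)$.

Up to the error in (13), $\Psi-4T$ thus equals $-m\,w\otimes w+2c\,\xi'\otimes\xi'$, whose positive part is $2c\,\xi'\otimes\xi'$. Taking the positive part is projection onto a convex cone, so it is 1-Lipschitz. Hence

$$\Psi=2c\,\xi\otimes\xi+o(1+c+\|\Psi\|).$$

This forces $\|\Psi\|=O(1+c)$, so the error is $o(1+c)$. Substituting in $NF_{\rm out}=\Psi-F_{\rm in}$ completes the proof. ∎

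### A.6 Proof of Theorem 5.1

*Part 1.* The penalty is continuous and nonnegative, so minimizers exist by (6). Let $K$ be one, with $K_{aa}>0$. The matrix $K'$ of §A.2 changes each diagonal entry by at most $y^2/K_{aa}$, so it changes the penalty by $O(y^2)$. The argument for (9) now gives

$$\sum_{b\ne a}\gamma_{ab}K_{ab}\le-\Gamma_ay+O(y^2).$$

The right side is negative for small $y>0$, so some $K_{ab}$ is negative.

If $B=2$ and $K\ne0$, then some diagonal entry is positive, so $K_{12}<0$. Since $K_{11}K_{22}\ge K_{12}^2$, both diagonal entries are positive.

*Part 2.* The objective is strictly convex, so $K^\lambda$ is unique. By (8), its gradient at 0 is $\gamma/2+\lambda\delta/B$. The zero matrix is optimal exactly when this gradient is positive semidefinite, that is, when $\lambda\ge\lambda^*$. Moreover, $\lambda^*>0$ because $\gamma_{aa}<0$.

Finally, $\mathcal L(K^\lambda)\le\mathcal L(0)$, so the matrices $K^\lambda$ are bounded by (6). Every limit point as $\lambda\uparrow\lambda^*$ minimizes the objective at $\lambda^*$, and so equals 0. Thus $\Delta^{(b)}=\delta_bK^\lambda_{bb}\to0$. ∎
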